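# The Price of Modularity in Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised feature learning commits to a representation before any label is seen, and then hands it to a standard supervised learner. A semi-supervised learner has no such restriction. We determine what the restriction costs when the supervised learner is the nearest neighbor rule and domain knowledge consists of weighted local constraints on binary labels. Every finite constraint language falls into one of three classes. In the first, which includes cluster and monotonicity assumptions, a single real-valued feature matches every rate $m^{-\alpha}$, $0<\alpha<1$, attained by any semi-supervised learner. This holds for each marginal distribution, up to a constant factor. In the second class the price is $(\log m)^{1-o(1)}$, and no pairwise assumption costs more. In the third, every representation can need exponentially more labels than the best learner. For bounded assumptions, the features can be learned from a polynomial unlabeled sample whose size does not depend on the input space.

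## 1 Introduction

A common way to use unlabeled data is to learn features from it and then run a simple predictor on those features. McNamara, Ong and Williamson [MOW16] gave a modular analysis of this pipeline. A domain expert asserts that the labels approximately obey some local constraints. A test looks for structure in the unlabeled distribution, such as clusters or a curve, and a feature learner exploits that structure. Their conditions are sufficient for success. Their analysis leaves open whether such structure is necessary, and how the power of the pipeline compares with that of general semi-supervised learning.

This paper answers both questions for the pipeline in their manifold example, which is a map to the real line followed by the nearest neighbor rule. The answer depends on the logical form of the expert's constraints, and we classify all finite Boolean constraint languages. For cluster and monotonicity assumptions, whenever any method learns at rate $m^{-\alpha}$, the data can be laid out on a line so that nearest neighbor learns at that rate. No manifold, density or spectral condition is assumed.

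Section 3 states the results. Section 4 applies them to pairwise assumptions and gives the two lemmas behind the upper bounds. The proofs are in the Supplement.

### 1.1 What is being compared

The competitor is an arbitrary learner with unlimited computation and exact knowledge of the marginal distribution. The comparison is made separately for each marginal and each assumption. We therefore cannot calculate a minimax rate and then match it. Instead we turn any failure of the pipeline into a family of labelings that defeats every learner.

## 2 Related work

### 2.1 Relationship to representation learning and prediction on graphs

The closest algorithms are those of Herbster, Lever and Pontil [HLP09] and Cesa-Bianchi et al. [CGVZ13], which linearize a graph and predict by nearest neighbor. The latter is optimal up to logarithmic factors for online prediction, under a connectivity condition, with labelings measured by their resistance-weighted cut. We consider independent samples from an arbitrary marginal, keep the expert's weights, and allow constraints other than edges.

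HaoChen et al. [HWGM21] bound the error of spectral features using the conductance of an augmentation graph. Oberman [Obe26] obtains fast transductive rates from graph regularization. Hu et al. [HJLOS26] bound, by the dual VC dimension, the length of a representation that supports a whole class of tasks. These guarantees are in terms of structural parameters. Ours are in terms of the risk of the best learner on the instance.

### 2.2 Relationship to semi-supervised learning and constraint satisfaction

Balcan and Blum [BB10] model domain knowledge by compatibility functions. Rates under cluster assumptions appear in [Rig07, SNZ09]. Giving a learner the exact marginal is a standard idealization of semi-supervised learning [BLP08]. Dughmi and Pour [DP26] ask when a supervised learner can match the certifiable guarantees of such a learner. Here the unlabeled data is available, but only through a representation.

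The classification uses Post's lattice, as is usual in Boolean constraint satisfaction [BCRV03]. Related boundaries occur in the approximability of constraint problems [KSTW01, DK13]. Other borrowed techniques are credited where they are used.

## 3 When feature learning matches semi-supervised learning

### 3.1 Problem statement

Let $X$ be a finite set of any size and let $P$ be a distribution on it. Points of mass zero are allowed and act as latent variables. A labeling is a map $y:X\to\{0,1\}$. Risk means zero-one error under $P$.

Let $\Gamma$ be a finite set of nonempty Boolean relations. A *$\Gamma$-assumption* is a finite list of constraints. Each asks the labels of some tuple of points to satisfy a relation in $\Gamma$, and has a weight in $(0,\infty]$. Let $c(y)$ be the total weight violated by $y$. We call $y$ *admissible* if $c(y)<\infty$, and assume that some labeling is admissible. In the notation of [MOW16], $c$ plays the role of $R_B/\epsilon_B$.

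A sequence $\epsilon_0=1,\epsilon_1,\epsilon_2,\dots$ is a *guarantee* for the instance $(P,c)$ if, for each $k$, some learner that knows $(P,c)$ and receives $k$ independent labeled examples has expected risk at most
$$\epsilon_k\,(1+c(y))\qquad\text{for every admissible }y.$$
When all weights are infinite, the best $\epsilon_k$ for $k\ge1$ is the ordinary minimax risk.

A *pipeline* uses $(P,c)$ and the label budget $m\ge2$ to draw a feature map from $X$ to $\mathbb R$. As in [vRW15], a feature map may be a Markov kernel, applied independently to each example. The pipeline then runs 1-nearest neighbor on $m$ labeled examples, breaking ties uniformly at random. Let $\rho_m$ be the infimum of the numbers $\rho$ such that some pipeline has expected risk at most $\rho(1+c(y))$ for every admissible $y$.

Fix $\alpha\in(0,1)$. The *price of modularity* is
$$\Pi_\Gamma(m):=\sup\frac{\rho_m}{Am^{-\alpha}},$$
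where the supremum is over all $\Gamma$-instances and all $A\ge1$ for which $\epsilon_k=Ak^{-\alpha}$, $k\ge1$, is a guarantee.

We write $k\vee m=\max(k,m)$. The constant $C$ may change from line to line, and depends only on its subscripts.

### 3.2 Three classes of assumptions

Table 1 lists five types of elementary constraints, where $u,v,u_i$ stand for labels. A language has a given type if each of its relations is a conjunction of constraints from that row, or if this holds after exchanging 0 and 1 throughout the language.

| Type | Elementary constraints | Example |
|---|---|---|
| (a) | $u\to v$, $\;u=0$, $\;u=1$ | Cluster assumptions, monotone labels |
| (b) | $u=v$, $\;\neg u_1\vee\dots\vee\neg u_j$, $\;u=1$ | Clusters with mutual exclusion |
| (b′) | $u=v$, $\;u\ne v$, $\;u=0$, $\;u=1$ | Must-link and cannot-link |
| (c) | $u\to v$, $\;\neg u_1\vee\dots\vee\neg u_j$, $\;u=1$ | Taxonomies |
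| (c′) | Clauses with at most two literals | Arbitrary pairwise knowledge |

*Table 1: Class I consists of the languages of type (a), (b) or (b′). Class II consists of the remaining languages of type (c) or (c′). Class III consists of all others.*

Theorem 1 converts the learning curve of any semi-supervised learner into a bound for the pipeline. Put $\Lambda(k)=1$ in class I and $\Lambda(k)=\ln(3k)$ in class II.

**Theorem 1.** *Let $\Gamma$ be in class I or II, and let $(\epsilon_k)$ be a guarantee for a $\Gamma$-instance whose smallest positive mass is $p_{\min}$. Then*
$$\rho_m\le C_\Gamma\sum_{0\le k<1/p_{\min}}\frac{\Lambda(k\vee m)}{k\vee m}\,\epsilon_k. \tag{1}$$
*For type (a), a pipeline satisfying this bound can be found in time polynomial in $m$ and the description length of $(P,c)$.*

The tail of the sum is needed. For slowly decaying curves, $\rho_m$ can exceed $\epsilon_m$ by a factor of order $\log m$ even in class I (Supplement D.4).

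Theorem 2 is the main result. It shows that the three classes are exactly the three possible behaviors.

**Theorem 2.** *For every finite $\Gamma$, every $\alpha\in(0,1)$ and all large $m$, the following hold with constants depending only on $\Gamma$ and $\alpha$.*

1. *In class I, $\Pi_\Gamma(m)\asymp1$.*
2. *In class II, $\dfrac{\log m}{\log\log\log m}\lesssim\Pi_\Gamma(m)\lesssim\log m$.*
3. *In class III, $(m/\log m)^\alpha\lesssim\Pi_\Gamma(m)\le m^\alpha$. Moreover, some instance has minimax risk $O((\log m)/k)$ for all $k\ge1$, while $\rho_m\ge1/4$.*

*The lower bounds use only infinite weights, and hold for features in any metric space.*

When $\Gamma$ can express general Horn clauses, the exponential gap also holds for linear classifiers (Proposition 7).

Theorem 3 removes the need to know $P$. It concerns assumptions given as the expectation of a known bounded loss, as in [MOW16].

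**Theorem 3.** *Let $c(y)=\mathbb E\,L(x_1,y(x_1),\dots,x_q,y(x_q))$, where the $x_i\sim P$ are independent, $0\le L\le W$ and $W\ge1$. There is a feature learner that knows $L$ and $m$, receives $C\,((m+q)mW)^4$ unlabeled examples, and returns a scalar feature map with the following property. For every $P$ and $y$, nearest neighbor with $m$ labels has expected risk at most $C(\rho_m+1/m)(1+c(y))$.*

## 4 Application of Theorems 1 to 3: Pairwise assumptions

### 4.1 A curve representation is necessary as well as sufficient

Let $R_B(y)=\mathbb E\,L_B(x,y(x),x',y(x'))$ for any known $L_B$ with values in $[0,1]$, and let $\epsilon_B\in(0,1]$. Each value of $L_B$ penalizes one pattern of labels on one pair. Hence $c=R_B/\epsilon_B$ has type (c′). If $L_B$ vanishes whenever the two labels agree, the penalties are on implications, and $c$ has type (a). The theorems give the following.

**Corollary 4.** *Suppose that, for some $A\ge1$ and every $k\ge1$, a learner that knows $P$ has expected risk at most $Ak^{-\alpha}(1+R_B(y)/\epsilon_B)$ for every $y$. Then a scalar feature learned from $\mathrm{poly}(m,1/\epsilon_B)$ unlabeled examples gives nearest neighbor expected risk at most*
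$$C_\alpha\,A\,m^{-\alpha}(\log m)\,(1+R_B(y)/\epsilon_B).$$
*The factor $\log m$ can be removed if $L_B$ penalizes only disagreement.*

A pipeline is itself a semi-supervised learner. Under such a cluster assumption, therefore, a rate $Am^{-\alpha}$ is attainable if and only if it is attainable through a representation on a line, up to a factor depending only on $\alpha$.

### 4.2 From margins to features and to hard labelings

The proof of Theorem 1 passes through one geometric quantity. Let $d\le1$ be a pseudometric on $X$. Let $S$ be a finite list of points of positive mass, called landmarks, and put $d(x,\emptyset)=1$. The *margin* of $s\in S$ is
$$\phi_s(x):=d(x,S\setminus s)-d(x,S).$$
It is positive only where $s$ is the unique nearest landmark, so the *cells* $\{\phi_s>0\}$ are disjoint. Define
$$M(u):=\max_S\sum_{s\in S:\;P(\phi_s>0)\le u}\mathbb E\,\phi_s,\qquad M_k:=M(1/k).$$

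Lemma 5 says that if small cells never have much margin, there is a good scalar feature.

**Lemma 5.** *From $(P,d,m)$ one can compute in polynomial time a scalar feature map under which a test point $x_0$ and its nearest training point $x_{\rm NN}$ satisfy*
$$\mathbb E\,d(x_0,x_{\rm NN})\le C\Big(\frac1{m^2}+\sum_{k\ge1}\frac{kM_k}{(k\vee m)^2}\Big).$$
*The map belongs to a finite set depending only on $(P,m)$.*

Lemma 6 says that margin in small cells is an obstacle for every learner. It leaves room to hide an independent bit in each cell while nearly respecting the assumption.

**Lemma 6.** *Under the hypotheses of Theorem 1, let $\mu$ be a distribution on admissible labelings. There is a pseudometric $d\le1$ with $d(x,x')\ge\mu(y(x)\ne y(x'))$ such that, for every $k\ge1$,*
$$kM_k\le C_\Gamma\,\Lambda(k)\,(1+\mathbb E_\mu c)\sum_{j<k}\epsilon_j .$$

The two lemmas give a good feature map for each $\mu$. The minimax theorem then gives one pipeline for all labelings.

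## 5 Conclusion

The logical form of domain knowledge determines whether separating feature learning from nearest neighbor prediction costs a constant, a logarithm, or nearly the whole rate. Three questions remain. The class II bounds differ by a factor $\log\log\log m$. The construction is proved efficient only for type (a) with an explicit marginal. Finally, the lower bound for linear classifiers covers Horn constraints but not parity constraints.

# Supplementary material

## A Standard facts about constraint languages

We say that $\Gamma$ *defines* a relation if that relation is a projection of the solution set of a system of $\Gamma$-constraints and equalities. The theorem of Geiger and of Bodnarchuk et al. states that $\Gamma$ defines every nonempty relation preserved by all operations that preserve $\Gamma$. These operations form a clone.

By Post's classification, in the notation of [BCRV03], each Boolean clone satisfies exactly one of the following.

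- It contains $M_2$, $D_1$, $S_{02}$ or $S_{12}$.
- It is $D_2$, or one of $S^k_{00},S^k_{01},S^k_{10},S^k_{11}$ with $2\le k\le\infty$.
- It is contained in the affine functions $L$, the conjunctions $E$ or the disjunctions $V$.

By the plain bases of [CKZ08], these cases are classes I, II and III respectively. Clones in the second case are monotone and preserve binary NAND or binary OR. Up to exchanging 0 and 1, we obtain two facts.

**(F1)** A class II language defines $u\to v$ and $\neg u\vee\neg v$.

**(F2)** A class III language defines either every $\mathbb F_2$-linear space of labelings containing both constant labelings, or every intersection-closed family containing both constant labelings.

Equalities can be removed by merging variables. None of the relations we define has two identical coordinates, so this never merges two of its coordinates. We give the auxiliary variables mass zero and all constraints infinite weight.

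## B Proof of Lemma 5

Discard points of mass zero. Split each point of mass above $1/m$ into the fewest equal copies of mass at most $1/m$, at mutual distance zero. A deterministic map on the resulting space $V$ is a Markov kernel on the support of $P$.

For $0<v\le1$, let $r_v(x)$ be the smallest radius of a closed ball around $x$ with mass at least $v$. This function is 1-Lipschitz. Put $\bar r(v)=\mathbb E\,r_v$, and put $\bar r(v)=1$ for $v>1$.

### B.1 Margins control radii

We show that for $v\le1$,
$$\bar r(v)\le12\sum_{i\ge1}M(18v2^{-i}). \tag{2}$$
The use of landmark deletion costs is related to the reverse greedy analysis of [CKY06].

Write $r=r_v$ and define
$$\Phi(\beta):=\min_{S\subseteq V}\Big\{\mathbb E\,d(x,S)+\beta\sum_{s\in S}r(s)\Big\}.$$
If $d(x,s)<r(x)/2$, then $r(s)>r(x)/2>d(x,s)$. Hence, for every $S$,
$$r(x)\le2d(x,S)+2\sum_{s\in S}r(s)\,\mathbf 1\big(d(x,s)<r(s)\big).$$
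Each open ball here has mass less than $v$, so $\bar r(v)\le2\Phi(v)$.

For $i\ge1$ put $\beta_i=v4^{-i}$ and $u_i=18v2^{-i}$, and let $\beta_0=v$. Let $S$ attain $\Phi(\beta_i)$. Deleting a landmark cannot improve the objective, so $\beta_ir(s)\le\mathbb E\phi_s$. Landmarks whose cells have mass at most $u_i$ therefore satisfy $\sum r(s)\le M(u_i)/\beta_i$.

On the cell of $s$ we have $r(s)\le r(x)+d(x,S)$. The other landmarks therefore satisfy
$$u_i\sum r(s)\le\bar r(v)+\mathbb E\,d(x,S)\le3\Phi(v).$$
Using $S$ as a candidate for $\Phi(\beta_{i-1})$ gives
$$\Phi(\beta_{i-1})-\Phi(\beta_i)\le3\beta_i\sum_{s\in S}r(s)\le3M(u_i)+2^{-i-1}\Phi(v).$$
Since $\Phi(\beta)\to0$ as $\beta\to0$, summing gives $\Phi(v)\le6\sum_iM(u_i)$. This proves (2).

The function $M$ is nondecreasing, and constant on $[1,\infty)$. Comparing (2) with $\int_0^{18v}M(u)\,du/u$ yields
$$\bar r(v)\le C\sum_{k\ge1/(36v)}\frac{M_k}{k}\qquad(v\le1). \tag{3}$$

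### B.2 A balanced hierarchy

We use the following standard greedy step; compare [MP03].

**Gathering.** *A finite weighted pseudometric space of total mass at least $v$ can be partitioned into parts of mass at least $v$, each with a center, so that every $x$ is within $2r_v(x)$ of its center.*

Scan the points in nondecreasing order of $r_v$. Select $x$ if it is farther than $2r_v(x)$ from every earlier selection. Then assign each point to a nearest selection, which gives the distance bound. Two selections $s,t$ are farther apart than $2\max(r_v(s),r_v(t))$. Thus the part of $s$ contains the closed ball of radius $r_v(s)$, which gives the mass bound.

We now build nested partitions whose level $i$ parts have mass in $[2^i/m,\,3^{i+1}/m]$. Let $z_i(x)$ be the center of the level $i$ part containing $x$, and let $D_i=\mathbb E\,d(x,z_i(x))$.

For level 0, gather with $v=1/m$. Since atoms have mass at most $1/m$, each part can be divided into pieces of mass in $[1/m,3/m]$. The pieces keep their center, so $D_0\le2\bar r(1/m)$.

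Suppose level $i$ has at least two parts. Let $\Delta(x)$ be the distance from $z_i(x)$ to the nearest center of another part, and put $v=2\cdot3^{i+1}/m$. We claim that
$$\mathbb E\Delta\le4D_i+8\bar r(v).$$
This is trivial if $v>1$. Otherwise gather $V$ with parameter $v$, draw $x\sim P$, and draw $x'$ from $P$ conditioned on the gathered part containing $x$. Then $x'\sim P$ and $\mathbb E\,d(x,x')\le4\bar r(v)$. Given $x$, the point $x'$ is outside the level $i$ part of $x$ with probability at least $1/2$. Therefore
$$\tfrac12\mathbb E\Delta\le\mathbb E\,d(z_i(x),z_i(x'))\le2D_i+4\bar r(v),$$
as claimed.

Next gather the level $i$ parts themselves, using counting measure, mass parameter 2, and the distances between their centers. Each center moves by at most $2\Delta$. Divide each resulting group into pairs and triples that keep the new center. Their unions form level $i+1$, and
$$D_{i+1}\le D_i+2\mathbb E\Delta\le9D_i+16\,\bar r(2\cdot3^{i+1}/m).$$
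By induction,
$$D_i\le(4\cdot9^i-2)\,\bar r(2\cdot3^i/m). \tag{4}$$
Stop when there is one part. This happens by level $\log_2m$.

### B.3 The feature map

View the hierarchy as a tree with leaves $V$, and number the children of each node. Let $f(x)$ be the integer in base $3|V|$ whose digits describe the path from the root to $x$. Any two points in a part are then closer on the line than either is to a point outside it. So $x_{\rm NN}$ lies in the smallest part around $x_0$ that contains a training point.

Suppose this part has level $i\ge1$ and $x_{\rm NN}$ is the training point $x_t$. Then the other $m-1$ training points avoid the level $i-1$ part of $x_0$. Given $x_0$ and $x_t$, this has probability at most $\exp(-2^{i-2})$. Also, for every $i\ge0$,
$$\mathbb E\big[d(x_0,x_t)\,\mathbf 1(\text{same level }i\text{ part})\big]\le2D_i\,3^{i+1}/m.$$
Summing over $t$ and $i$ and using (4),
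$$\mathbb E\,d(x_0,x_{\rm NN})\le C\sum_{i\ge0}27^ie^{-2^{i-2}}\,\bar r(2\cdot3^i/m)\le C\sum_{i\ge0}9^{-i}\,\bar r(2\cdot3^i/m).$$
Terms with $2\cdot3^i>m$ contribute $O(m^{-2})$. Substitute (3) in the others. The coefficient of $M_k/k$ is at most
$$C\sum_{i:\;3^i\ge m/(72k)}9^{-i}\le C\min(1,k^2/m^2).$$
This proves the lemma. ∎

## C Proofs of Lemma 6 and Theorem 1

### C.1 Proof of Lemma 6

**Normal forms.** Replace each constraint by its elementary constraints, each with the original weight. This increases $c$ by at most a factor $C_\Gamma$ and preserves the guarantee. Use the new cost from now on, and put $\bar c=\mathbb E_\mu c$.

We change variables to $h=y\oplus y^\circ$ for a fixed labeling $y^\circ$. For types (a), (b) and (c), take $y^\circ$ constant, so that the constraints on $h$ have the form in Table 1.

For types (b′) and (c′), take $y^\circ$ of minimum cost and set aside the constraints it violates. Their total weight is at most $\bar c$. The remaining constraints are satisfied by $h\equiv0$, so they have the form (b) or (c) respectively. Thus class I reduces to forms (a) and (b), and class II reduces to form (c).

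Define
$$p(x)=\mu(h(x)=1),\qquad d_0(x,x')=\mu(h(x)\ne h(x')).$$
Let $d(x,x')=d_0(x,x')$ if $y^\circ(x)=y^\circ(x')$, and $d(x,x')=1$ otherwise. This is a pseudometric, and it dominates $\mu(y(x)\ne y(x'))$.

**Margins.** Fix $k$, a landmark list $S$, and $b\in\{0,1\}$. Let $S_b$ be the landmarks with $y^\circ(s)=b$. Let $\psi_s$ be the margin of $s$ for the list $S_b$ and the pseudometric $d_0$. The margin $\phi_s$ for $(S,d)$ equals $\psi_s$ where $y^\circ=b$, and vanishes elsewhere. We may assume that $S_b$ is nonempty.

We have
$$\sum_s|\psi_s(x)-\psi_s(x')|\le2d_0(x,x'). \tag{5}$$
Indeed, each $\psi_s$ is 2-Lipschitz, which suffices when only one term is nonzero. Otherwise $x,x'$ lie in the supports of $\psi_s,\psi_t$ with $s\ne t$. The sum is then at most
$$d_0(x,t)-d_0(x,s)+d_0(x',s)-d_0(x',t)\le2d_0(x,x').$$

Let $s_-$ and $s_+$ minimize and maximize $p$ on $S_b$. For $s\ne s_-$,
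$$d_0(x,s_-)-d_0(x,s)\le p(x)+p(s_-)-\big(p(s)-p(x)\big)\le2p(x).$$
The same argument applies to $1-p$ and $s_+$. Hence
$$\psi_s\le2\min(p,1-p)\qquad(s\ne s_-,s_+). \tag{6}$$
Let $S'$ consist of the landmarks in $S_b\setminus\{s_-,s_+\}$ with $P(\phi_s>0)\le1/k$. Omitting $s_-$ and $s_+$ loses at most $2/k$ from the sum defining $M_k$.

**Random labelings.** Draw $h$ according to $\mu$, fair bits $(\sigma_s)_{s\in S'}$ and a threshold $\theta$, all independently. Put
$$\psi=\sum_{s\in S'}\sigma_s\psi_s,\qquad g=p-\psi/4.$$
By (6), $p/2\le g\le p$ and $1-g\le\frac32(1-p)$. Write $\Lambda=\Lambda(k)$ and $\delta=1/(3k)$. Define a labeling $h'$ as follows.

| Form | Labeling $h'$ | Law of $\theta$ |
|---|---|---|
| (a) | $\mathbf 1(g>\theta)$ | Uniform on $[0,1]$ |
| (b) | $h\cdot\mathbf 1(g>\theta p)$ | Uniform on $[0,1]$ |
| (c) | $h\cdot\mathbf 1(g>\theta)$ | Density $1/(\Lambda\theta)$ on $[\delta,1]$ |

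**The labelings have small cost.** Consider a retained constraint that $h$ violates with probability $\nu$. We show that $h'$ violates it with probability at most $5\nu$.

*Implication from $x$ to $x'$.* Here $2\nu=d_0(x,x')+p(x)-p(x')$, so (5) gives $g(x)-g(x')\le2\nu$. This settles form (a). In form (c), a violation not already present in $h$ requires $h(x')=1$ and $g(x')\le\theta<g(x)$. It is impossible if $p(x')=0$. Otherwise its probability is at most
$$p(x')\,\frac{2\nu}{\Lambda\,g(x')}\le4\nu.$$

*Equality, in form (b).* Here $\nu=d_0(x,x')$. A new violation requires $h(x)=h(x')=1$, so we may assume $0<p(x')\le p(x)$. By (5) and (6), its probability is at most
$$\frac{p(x')}4\left|\frac{\psi(x)}{p(x)}-\frac{\psi(x')}{p(x')}\right|\le\frac14\left(|\psi(x)-\psi(x')|+\frac{\psi(x)}{p(x)}\big(p(x)-p(x')\big)\right)\le\nu.$$

*Negative clause.* In forms (b) and (c), $h'\le h$ creates no new violation. In form (a) the clause concerns a single point $x$, and is violated with probability $g(x)\le p(x)=\nu$.

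*Label of $x$ equal to 1.* Here $\nu=1-p(x)$. In forms (a) and (b), the violation probability is $1-g(x)\le3\nu/2$. In form (c) it is at most
$$\nu+\min\{1,\ln(1/g(x))\}\le\nu+2(1-g(x))\le4\nu.$$

Including the constraints set aside, $y'=h'\oplus y^\circ$ is almost surely admissible and satisfies $\mathbb E\,c(y')\le6\bar c$.

**The labelings are hard to learn.** Condition on $(h,\theta)$. The supports of the $\psi_s$ are disjoint, so each label depends on at most one bit. Let $T_s$ be the set of points whose label changes with $\sigma_s$, and put $t_s=P(T_s)$. These sets are disjoint and do not depend on $\sigma$.

If no training point falls in $T_s$, then $\sigma_s$ is independent of the training data. Applying the guarantee with $j$ labels gives
$$(1+6\bar c)\,\epsilon_j\ge\frac12\,\mathbb E\sum_{s\in S'}t_s(1-t_s)^j.$$
Sum over $j<k$ and use $1-(1-t)^k\ge\frac12\min(kt,1)$. Since $P(\phi_s>0)\le1/k$, we obtain
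$$(1+6\bar c)\sum_{j<k}\epsilon_j\ge\frac k4\,\mathbb E\sum_{s\in S'}P\big(T_s\cap\{\phi_s>0\}\big). \tag{7}$$

In forms (a) and (b), a fixed point $x$ belongs to $T_s$ with probability $\psi_s(x)/4$. In form (c), if $p(x)\ge2\delta$, the probability is
$$\frac{p(x)}{\Lambda}\ln\frac{p(x)}{p(x)-\psi_s(x)/4}\ge\frac{\psi_s(x)}{4\Lambda}.$$
By (6), points with $p(x)<2\delta$ contribute at most $4\delta$ to $\sum_{s\in S'}\mathbb E\phi_s$. Thus (7) implies
$$\sum_{s\in S'}\mathbb E\phi_s\le4\delta+\frac{16\Lambda}{k}(1+6\bar c)\sum_{j<k}\epsilon_j.$$
Add the omitted $2/k$, sum over both values of $b$, and use $\epsilon_0=1$. ∎

### C.2 Proof of Theorem 1

Fix $\mu$ and apply Lemma 5 to the pseudometric of Lemma 6. We have $M_k=0$ for $k>1/p_{\min}$, and
$$\sum_{k>j}\frac{\Lambda(k)}{(k\vee m)^2}\le C\,\frac{\Lambda(j\vee m)}{j\vee m}.$$
Let $G$ be the right side of (1), and let $R(f,y)$ be the expected nearest neighbor risk. We obtain a map $f$ in a fixed finite set such that
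$$\mathbb E_{y\sim\mu}\big[R(f,y)-G(1+c(y))\big]\le0.$$
Since $\mu$ was arbitrary, the minimax theorem gives a distribution on maps that satisfies the bound for every admissible $y$.

**Polynomial time for type (a).** We solve a relaxed game, in the spirit of [Räc08]. Add two symbols $\bot,\top$ to $X$. Consider pseudometrics satisfying
$$d(x,\bot)+d(x,\top)=d(\bot,\top)=1.$$
Put $p(x)=d(x,\bot)$. Define the violation of an implication as $(d(x,x')+p(x)-p(x'))/2$, and that of a unit constraint as the distance to the appropriate symbol. Require zero violation for infinite weights, and let $c(d)$ be the weighted sum of the other violations.

Form (a) in C.1 uses only the triangle inequalities of such a pseudometric. It never uses the draw of $h$. Hence, for each such $d$, Lemma 5 computes a map with $\mathbb E\,d(x_0,x_{\rm NN})\le G(1+c(d))$, after enlarging $C_\Gamma$ if necessary.

The vectors $d/(1+c(d))$ form a polytope. It is described by the homogeneous versions of the constraints above, together with $d(\bot,\top)+c(d)=1$, and its diameter is $O(|X|)$. For a fixed map, $\mathbb E\,d(x_0,x_{\rm NN})$ is linear in $d$. Its gradient is the joint law of $(x_0,x_{\rm NN})$, which has Euclidean norm at most 1 and is computed by sorting feature distances.

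Run online gradient ascent on this polytope, answering each iterate with Lemma 5. Its average regret after $T$ rounds is $O(|X|/\sqrt T)$ [Zin03]. For $T=|X|^2m^2$, the uniform mixture of the answers has payoff at most $G+O(1/m)=O(G)$ everywhere on the polytope. Each admissible labeling gives a point of the polytope, so the mixture is the required pipeline. ∎

## D Proof of Theorem 2 and further lower bounds

The upper bounds follow from (1) and $\rho_m\le1$.

For the lower bounds we allow any *copying rule*. Such a rule selects a training point without looking at labels, and predicts its label. This includes nearest neighbor after any unsupervised map into any metric space. If $P$ is uniform on at least $2m$ points, each point is absent from the training sample with probability at least $1/2$. For any distribution $\mu$ on labelings, every copying rule then has average risk at least
$$\frac12\,\mathbb E_{x\sim P}\min_{x'\ne x,\;P(x')>0}\mu\big(y(x)\ne y(x')\big). \tag{8}$$

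### D.1 Classes I and III

For class I, take $2m$ equally likely points and no constraints. Memorization gives the guarantee $(2m/k)^\alpha$. Independent fair labels give $\rho_m\ge1/4$ by (8).

For class III, let $P$ be uniform on $\mathbb F_2^n$, where $2m\le2^n<4m$. By (F2), we can define one of the following families.

- The affine functions, with VC dimension $n+1$.
- The indicators of linear subspaces and of the empty set. A shattered set with at least two points is linearly independent, so the VC dimension is at most $n$.

The one-inclusion learner has expected risk at most $(n+1)/(k+1)$ on a class of VC dimension at most $n+1$ [HLW94]. Since risk is also at most 1, we may take $A=(n+1)^\alpha$.

Both families contain the labelings $\mathbf 1(\langle a,x\rangle=0)$. For uniform $a$, any two distinct points disagree with probability $1/2$. Thus (8) gives $\rho_m\ge1/4$.

### D.2 Class II

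**The instance.** Put
$$B=\lceil(\ln m)^{1/\alpha}\rceil,\qquad b=8\lceil\ln(B+2)\rceil,\qquad D=\lfloor\alpha\ln m/\ln b\rfloor.$$
Choose sets $K_1,\dots,K_B\subseteq[b]$ with sizes in $[b/4,3b/4]$ and pairwise symmetric differences of size at least $b/4$. They exist by greedy packing, starting from $\emptyset$ and $[b]$, because a Hamming ball of radius $b/4$ contains at most $2^be^{-b/8}$ sets.

Take a complete $b$-ary tree of depth $D$. It has $n_0\le b^D\le m^\alpha$ internal nodes. Give each node $u$ a point $a_u$ of mass zero. Give each internal node $u$ the points $x_{u,1},\dots,x_{u,B}$, and identify its children with $[b]$. Using (F1), impose the following constraints on labels.

- For each child $v$ of $u$, $a_v\to a_u$. For siblings $v,v'$, $\neg a_v\vee\neg a_{v'}$.
- For each $j$, $x_{u,j}\to a_u$.
- For each child $v$ of $u$, $a_v\to x_{u,j}$ if $v\in K_j$, and $\neg a_v\vee\neg x_{u,j}$ otherwise.

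For large $m$ we have $n_0B\le m$. Take $T$ disjoint copies of this system, with $N=Tn_0B\in[2m,4m]$. Let $P$ be uniform on the $N$ points $x_{u,j}$.

**A good learner.** In each copy, the nodes whose point $a_u$ is labeled 1 form a path from the root, possibly empty. All positive points lie on this path. A positive training point determines the labels at every strict ancestor of its node. Let the learner use these deductions, memorize its sample, and otherwise predict 0.

List the positive points $x_{u,j}$ of one copy from deepest to shallowest. There are at most $DB$. The $i$th is misclassified only if it and the first $(i-B)_+$ points of the list are unsampled. The expected number of errors in the copy is therefore at most
$$Be^{-k/N}+\min\Big\{DB,\sum_{i\ge1}(1-i/N)_+^k\Big\}\le Be^{-k/N}+\min\{DB,N/k\}\le2B(N/k)^\alpha.$$
The last step uses $\min(s,t)\le s^{1-\alpha}t^\alpha$ and $D\le B^\alpha$. Summing over copies and dividing by $N$ gives a guarantee with $A=2N^\alpha/n_0\ge1$.

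**Every copying rule is worse.** Let $\mu$ choose an independent uniform root-to-leaf path in each copy. A point $x=x_{u,j}$ at depth $i$ is positive with probability in $[\frac14b^{-i},\frac34b^{-i}]$. It disagrees with every other point $x'$ of positive mass with probability at least $b^{-i}/8$, for the following reasons.

- At different depths, their probabilities of being positive differ by at least this much, since $b\ge8$.
- At the same node, the sets $K_j$ are separated.
- At different nodes of equal depth in one copy, they are never both positive.
- At equal depth in different copies, their labels are independent.

The mean of $b^{-i}$ under $P$ is $D/n_0$. By (8), $\rho_m\ge D/(16n_0)$. Since $Am^{-\alpha}\le8/n_0$,
$$\Pi_\Gamma(m)\ge\frac D{128}\gtrsim\frac{\log m}{\log\log\log m}.$$
This completes the proof of Theorem 2. ∎

### D.3 Linear classifiers

The next result adapts the counting method of [BES02].

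**Proposition 7.** *Suppose the second alternative of (F2) holds. For large $N$ there is an instance with minimax risk $O((\log N)/k)$ and a distribution on admissible labelings with the following property. For every feature map of dimension at most $N/C$, the risk of the best linear classifier, averaged over labelings, is at least $1/4$.*

**Proof.** Take $N$ equally likely points and $N$ independent uniform labelings, regarded as the rows of a matrix. Close the rows under intersection and add the constant labelings.

Suppose this family shatters a set of $s\ge2$ points. Then, for each point of the set, some row is 0 there and 1 on the others. Such a configuration exists with probability at most $N^{2s}2^{-s^2}$. With high probability the VC dimension is therefore $O(\log N)$, and [HLW94] applies.

By Warren's theorem [War68], real $N\times N$ matrices of rank at most $r\le N/2$ with no zero entries have at most $(4eN/r)^{2rN}$ sign patterns. A fixed pattern is within Hamming distance $N^2/4$ of the random matrix with probability at most $e^{-N^2/8}$. If $r/N$ is a sufficiently small constant, with high probability no pattern is this close.

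This proves the claim for deterministic features in dimension $r-1$. For randomized features, fix the classifiers and average over realizations of the map. ∎

### D.4 The tail in Theorem 1 is needed

Let $P$ be uniform on $\{0,1\}^n$ with $n$ even. Put an equality constraint of weight $2^{1-n}$ on each edge, so that $c(y)$ is the total influence of $y$.

Estimate the Fourier coefficients of degree at most $n/100$, as in [LMN93]. The remaining Fourier weight is at most $100c(y)/n$, and there are at most $2^{0.09n}$ coefficients to estimate. The expected risk is thus at most $100c(y)/n+2^{0.09n}/k$. This gives $\epsilon_k=O(1/n)$ for $k\ge2^{n/10}$.

Now let $m=2^{n/2}$. A Hamming ball of radius $n/10$ has at most $2^{0.47n}$ points. With probability tending to 1, no training point lies within that distance of the test point. A uniformly chosen coordinate labeling has cost 1, and gives every copying rule risk at least $1/10-o(1)$. Hence $\rho_m\gtrsim1$, although $\epsilon_k=O(1/\log m)$ for all $k\ge m^{1/5}$.

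## E Proof of Theorem 3

Put $a=\max(q,m+1)$ and $n=\lceil C(amW)^4\rceil$. A *pool* consists of $n$ independent points from $P$. Let $\hat P$ be its empirical distribution. Let $\hat c$ and $\hat\rho_m$ be defined with $\hat P$ in place of $P$.

### E.1 The pool admits a good pipeline

This step is a subsampling argument; compare [BCCFM26]. We give a direct proof by the conditioning method of [RT12].

Fix a pipeline for $P$ with coefficient $\rho\le\min(1,\rho_m+1/m)$. Let $\Psi_Q(y)$ be its risk under a marginal $Q$, minus $\rho(1+c_Q(y))$, where $c_Q$ is the cost under $Q$. This is the expectation of a function of $a$ independent labeled examples, whose range has length at most $1+W$. Also $\Psi_P(y)\le0$ for all $y$.

Let $\xi=\max_y\Psi_{\hat P}(y)$, so that $\hat\rho_m\le\rho+\xi_+$. Choose a maximizer $y^*$ as a function of $\hat P$. The variables $U_i=(x_i,y^*(x_i))$ are exchangeable.

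For $t\le n/2$, independence of the inputs gives
$$(n-t)\,I(x_n;U_{1:t})\le I(x_{t+1:n};U_{1:t})\le t\ln2.$$
Thus $I(x_n;U_{1:t})\le2t/n$. The nondecreasing sequence $I_t=I(U_n;U_{1:t})$ is consequently at most 2 in this range.

Some $j<\lceil\sqrt n\rceil$ therefore has $I_{j+a}-I_j\le2a/\sqrt n$. Given $U_{1:j}$, consider the relative entropy between the law of $U_{j+1:j+a}$ and the product of its marginals. Its expectation is
$$\sum_{i<a}(I_{j+i}-I_j)\le2a^2/\sqrt n.$$
Apply Pinsker's inequality to this bound and to $I(x_n;U_{1:j})\le2j/n$. The law of $a$ examples with distinct pool indices is then within total variation $2an^{-1/4}$ of a mixture of product laws. In each product law, inputs have distribution $P$ and labels are drawn from a kernel $\kappa$.

In both laws, give each repeated input the label of its first occurrence. This leaves the pool law unchanged. It turns the mixture into a mixture over deterministic labelings, obtained by drawing $y(x)\sim\kappa(x)$ once for each $x$. Accounting for repeated indices, we obtain
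$$\mathbb E\xi\le(1+W)(2an^{-1/4}+a^2/n).$$
Changing one pool point changes $\xi$ by at most $a(1+W)/n$. By the Efron–Stein inequality, its standard deviation is $O(aW/\sqrt n)$. Hence $\mathbb E\hat\rho_m\le\rho_m+C/m$.

Let the *solver* return a pipeline for $(\hat P,\hat c)$ whose coefficient is within $1/m$ of $\hat\rho_m$. For fixed $y$, the cost $\hat c(y)$ has bias at most $Wq^2/n$ and variance at most $q^2W^2/n$. So $\hat c(y)\le c(y)+1$ except with probability $1/m$. The solver's risk under $\hat P$, averaged over pools, is therefore some number
$$\eta\le C(\rho_m+1/m)(1+c(y)).$$

### E.2 Extension to new inputs

Draw $n-1$ unlabeled points $x_1,\dots,x_{n-1}$. Given an input $x$, add it to these points, run the solver, and draw a feature map. Let $\pi(x)\in[m]$ be the index of the nearest neighbor of $x$ among $x_1,\dots,x_m$. This defines a Markov kernel $\pi$. The solver is symmetric in its pool, so exchangeability gives, for $x\sim P$,
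$$\Pr\big(y(x)\ne y(x_{\pi(x)})\big)\le\eta':=\eta+(m+1)^2/n.$$

Draw a second pool, and let $f_2$ be a map drawn from its solver. Independently draw a value of $\pi$ for each of its points. To encode $x$, draw $\pi(x)$ and choose a uniform point $\iota(x)$ of the second pool with that value. If there is none, choose any pool point. Output $f_2(\iota(x))$.

Condition on the first pool and on the values of $\pi$. When a match exists, $\iota(x)$ and $x$ have the same conditional law. No match exists with probability at most $m/n$. Calling an example *bad* if $y(x)\ne y(\iota(x))$, we obtain
$$\Pr(\text{bad})\le2\eta'+m/n.$$

Given both pools and the second pool's values of $\pi$, the law of $\iota(x)$ is close to uniform on the second pool. The total variation distance is at most that between the true and empirical laws of $\pi$, which has expectation at most $\sqrt{m/n}$. If every example $x$ carried the label $y(\iota(x))$, the expected nearest neighbor risk would therefore be at most $\eta+(m+1)\sqrt{m/n}$.

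It remains to account for bad examples, using Stone's argument [Sto77]. Among $m+1$ points on a line, the expected number that choose a given point as their nearest neighbor is at most 3. There is at most one from each side, and at most one in expectation from the same location. By exchangeability, the nearest training example is bad with probability at most $3\Pr(\text{bad})$.

The true expected risk is thus at most
$$\eta+(m+1)\sqrt{m/n}+4(2\eta'+m/n)\le C(\rho_m+1/m)(1+c(y)).$$
The construction uses $2n-1$ unlabeled examples. ∎
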